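# The Codebook Mechanism for Private Learning with Logarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random bits a differentially private algorithm must consume. Logarithmic bounds were previously known for particular tasks, such as counting queries. We show that they hold in general. Any purely private algorithm with $N$ possible inputs can be replaced by one that reads $\log\log N+O(1)$ random bits in expectation, at an arbitrarily small constant cost in privacy and accuracy. The leading constant is optimal. Under approximate differential privacy, any learner over a finite domain $\mathcal Z$ can be replaced by one that reads $\log\log|\mathcal Z|+O(\log n)$ bits, however small $\delta$ is. For constant $\varepsilon$, the sample size $n$ grows by only a constant factor. For $d$ counting queries, we attain the error of the Gaussian mechanism with $\log(nd)+O(1)$ bits in the usual range of $\delta$. Our transformation is not computationally efficient, and we show that no general transformation can be if quadratic residuosity is hard.

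## 1 Introduction

Models trained on sensitive data are increasingly protected by differential privacy (DP) [DMNS06]. This protection rests on secret random bits, and standard algorithms use a great many of them. Noisy gradient descent draws fresh noise for every parameter at every step. Garfinkel and Leclerc [GL20] describe the difficulty of supplying enough randomness for the 2020 US Census. It is therefore natural to ask how much of this randomness privacy really requires.

Canonne, Su, and Vadhan [CSV25] posed this problem and took $d$ counting queries as a test case. They found that $\log d+O(1)$ bits suffice if one accepts polynomially larger error. Their method uses the geometry of the space of answers, so it does not apply to a learner that outputs, say, a classifier or a neural network. We solve the problem for arbitrary algorithms on finite domains. The number of random bits needed is logarithmic in the length of the input, whatever the size of the model or the number of training steps.

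**Organization.** The rest of this section states our results and discusses earlier work. Section 2 fixes definitions. Section 3 analyzes the codebook mechanism. Section 4 shows how to remove the dependence on $\delta$. Section 5 proves lower bounds, and Section 6 lists open questions.

### 1.1 Main Results

Let $V$ be a set of $N\ge2$ inputs with a symmetric neighbor relation and graph distance $\mathrm{dist}$. The main example is the set of datasets of $n$ records from a finite domain $\mathcal Z$, where neighbors differ in one position. We are given a private algorithm $M:V\to\mathcal Y$ and seek a replacement $\tilde M$ that meets three requirements.

- **Privacy:** $\tilde M$ should be about as private as $M$. The adversary is computationally unbounded and knows the full description of $\tilde M$.
- **Accuracy:** Let $\mathcal F$ be a finite family of tests $f:\mathcal Y\to[0,1]$, which we always take to include the constant $1$. We say that $\tilde M$ *$\beta$-simulates* $M$ if $|\mathbb E f(\tilde M(x))-\mathbb E f(M(x))|\le\beta$ for all $x\in V$ and $f\in\mathcal F$.
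- **Randomness:** On every input, $\tilde M$ should read few random bits in expectation. No public or shared randomness is available.

Simulation is the right notion for learning. Given a loss $\ell:\mathcal Y\times\mathcal Z\to[0,1]$, the *risk* of $M$ on a distribution $P$ is $\mathbb E\,\ell(M(x),z)$, where $x\sim P^n$ and $z\sim P$ are independent. If $\mathcal F$ contains the functions $\ell(\cdot,z)$, then $\beta$-simulation preserves the risk to within $\beta$ for every $P$ at once.

All of our upper bounds use Algorithm 1. Here $p_x$ denotes the density of $M(x)$ with respect to $\nu$, the average of the $N$ output distributions.

> **Algorithm 1: Codebook mechanism $\tilde M$**
>
> **Input:** $x\in V$.
>
> **Parameters:** Functions $0\le g_u\le p_u$ for $u\in V$; size $\Lambda>0$; tail exponent $\gamma\in(0,1]$; integer radius $r\ge0$; decay $\lambda\ge0$.
>
> **Fixed and public:** A codebook $y_1,y_2,\ldots\in\mathcal Y$.
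>
> 1. Let $K=\gamma\Lambda/(1+\gamma)$. For $h:\mathcal Y\to[0,\infty)$, write $h^\sharp(k)=\min\{1,\,K h(y_k)/k\}^{1+\gamma}$.
> 2. Let $w_x(k)=\max\{e^{-\lambda\,\mathrm{dist}(x,u)}g_u^\sharp(k):\mathrm{dist}(x,u)\le r\}$.
> 3. Draw $k$ with probability proportional to $w_x(k)$, using the Knuth–Yao sampler.
>
> **Output:** $y_k$.

Roughly $\Lambda$ codewords compete on any one input, so the algorithm reads about $\log\Lambda$ bits. Decreasing $\gamma$ improves privacy but lengthens the tail of the weights. For our first theorem, $g_u=p_u$ and $r=0$. The other theorems trim the densities and use Step 2 to smooth out the trimming.

**General algorithms.** Our first result changes neither the input nor, to first order, the privacy parameter.

**Theorem 1 (Derandomizing a Private Algorithm).** *Let $M:V\to\mathcal Y$ be $(\varepsilon,\delta)$-DP, and let $\gamma\in(0,1]$ and $\beta\in(0,\frac12]$. There is a $((1+\gamma)\varepsilon+\beta,\,4\delta)$-DP algorithm $\tilde M$ that $\beta$-simulates $M$ and has the following properties.*

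- *If $\delta=0$, it uses at most $\log\log(N|\mathcal F|)+2\log(1/\beta)+O(1/\gamma)$ random bits. It is also $((2+2\gamma)\varepsilon,0)$-DP, regardless of $\beta$.*
- *If $\delta>0$, it uses at most $\log\log(N|\mathcal F|)+\log\max\{1/\beta^2,1/\delta\}+O(1/\gamma)$ random bits.*

For a learner, the leading term is $\log(n\log|\mathcal Z|)+O(1)$, the logarithm of the number of bits in the training set.

**Approximate privacy.** The term $\log(1/\delta)$ may look unavoidable. An output that violates privacy with probability $\delta$ becomes far more likely once it is one of only $\Lambda\ll1/\delta$ candidates. Nevertheless, the term can be removed.

**Theorem 2 (Private Learning).** *Let $\delta\in[0,1)$, and let $L$ be a $(1,\delta)$-DP learner that takes $m$ samples from $\mathcal Z$. For all $\varepsilon\in(0,1]$ and $\beta\in(0,\frac12]$, there is an $(\varepsilon,\delta)$-DP learner that takes $n=O((m+\log(1/\beta))/\varepsilon)$ samples and uses*
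$$\log\log|\mathcal Z|+O(\log(n/\beta))$$
*random bits. On every distribution, its risk exceeds that of $L$ by at most $\beta$.*

For sums we need no additional samples. Let $s(x)$ denote the sum of the records of $x$.

**Theorem 3 (Private Sums).** *Let $\mathcal Z$ be a finite subset of the Euclidean unit ball of $\mathbb R^d$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. There is an $(\varepsilon,\delta)$-DP algorithm $\tilde M$ that uses $\log(n\log|\mathcal Z|)+O(1)$ random bits and satisfies, with probability $1$,*
$$\|\tilde M(x)-s(x)\|_2\le O\!\left(\frac{\sqrt{d\log(n/\delta)}+\log(n/\delta)}{\varepsilon}\right).$$

To interpret this, take $d$ counting queries, so that $\mathcal Z=\{0,1\}^d$ up to scaling, and let $2^{-d}\le\delta\le1/n$. Then $\log(nd)+O(1)$ bits give root-mean-square error $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ per query. This is the error of the Gaussian mechanism, which is optimal in the usual parameter range even with unlimited randomness [SU16].

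**Lower bounds.** Both of the following bounds apply at constant $\varepsilon$. A *point function* on $[D]$ takes the value $1$ at exactly one point.

**Theorem 4 (Dependence on the Domain).** *Let $D\ge4$, $\alpha<\frac12$, and $\delta\le1/(n\log D)$. Suppose an $(\varepsilon,\delta)$-DP learner takes $n$ samples and outputs a classifier on $[D]$. If its expected error is at most $\alpha$ on every distribution labeled by a point function, then it uses at least $(1-2\alpha)(\log\log D-2\varepsilon n-1)$ random bits.*

For fixed $\alpha$ and $\varepsilon$, point functions have a purely private learner whose sample size is independent of $D$ [BBKN14]. Hence the coefficient of the doubly logarithmic term in Theorems 1 and 2 cannot be reduced.

**Theorem 5 (Very Large Datasets).** *Let $\mathcal Z=\{0,1\}^d$, $\varepsilon\in(0,1]$, and $n\ge4^dd/\varepsilon$. Suppose $M$ is $(\varepsilon,\delta)$-DP and $\|M(x)-s(x)\|_2\le\alpha\sqrt d$ with probability at least $\frac12$ for every $x$. If $M$ uses at most $(\min\{d,\log(\varepsilon/\delta)\}-6)/5$ random bits, then $\alpha\ge d/(17\varepsilon)-\frac12$.*

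Thus, with few random bits and unbounded $n$, approximate DP does no better than the $\Theta(d/\varepsilon)$ error of pure DP. One can eliminate the dependence on $\delta$ from the number of bits, as in Theorem 3, but not the dependence on both $\delta$ and $n$.

Theorem 5 is tight in a natural range. Applying Theorem 1 to the Gaussian mechanism on $V=\{0,\dots,n\}^d$ gives $\log((d\log n)/\delta)+O(1)$ bits. Suppose $\varepsilon$ is constant, $\delta\le1/d$, $\log(1/\delta)=o(d)$, and $4^dd/\varepsilon\le n\le2^{\mathrm{poly}(d)}$. Then $\Theta(\log(1/\delta))$ bits are necessary and sufficient for Gaussian-level error.

### 1.2 Related Work

**Randomness complexity of DP.** The mechanisms of [CSV25] for counting queries, and the efficient ones of Ghentiyala [Ghe25], save random bits by increasing the error. The lower bound of $\log d-O(1)$ bits in [CSV25] assumes $\varepsilon,\delta\le1/\mathrm{poly}(d)$. Ghentiyala, Kamath, Kumar, and Manurangsi [GKKM26] recently addressed the trade-off between randomness and error for linear queries, and we claim no novelty for linear queries under pure DP. Kalinin and Pagh [KP26] reduce the secret randomness of the Gaussian mechanism with the help of public randomness. We know of no earlier logarithmic bound for general private algorithms.

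**Private learning.** Beimel, Nissim, and Stemmer [BNS13] characterize pure private learning by probabilistic representations and show how to make these deterministic. Feldman and Xiao [FX15] relate the two kinds of representation to public-coin and private-coin communication. For binary classification, this route bounds the randomness by a quantity that is linear in the representation dimension, and hence in the optimal sample size. Our bound is logarithmic in the sample size. Theorem 4 adapts the separation between the two kinds of representation for point functions. Hopkins and Moran [HM25] relate the randomness complexity of a task to its global stability, through transformations that do not preserve sample complexity.

**Extensions and deletions.** Step 2 of Algorithm 1 is a truncated Lipschitz extension, in the spirit of [BCSZ18]. It is known that stability under deletions is easier to obtain than stability under arbitrary changes [KL23, GKKMMZ23]. We obtain it by strengthening the standard amplification-by-subsampling argument [KLNRS11].

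**Newman's theorem and channel simulation.** Theorem 1 is a private analogue of Newman's theorem [New91], and we use his idea of fixing random choices by a union bound over inputs. His construction itself, which keeps a few random seeds, does not preserve privacy, since neighboring inputs may then have disjoint sets of outputs.

The technique closest to ours is the Poisson private representation of Liu, Chen, Özgür, and Li [LCÖL24], which builds on [LE18]. It compresses a private message by choosing from a shared random codebook, with weights that are a power of the likelihood ratio divided by an arrival time. We take the power-law weights from that work. There, the codebook is an unlimited source of shared randomness, and the guarantees for accuracy and for approximate DP average over it. We cap the weights so that one fixed codebook serves every input, and we need the arguments of Section 4 to handle small $\delta$.

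## 2 Preliminaries

We write $\log$ for the binary logarithm and assume $|\mathcal Z|\ge2$. A dataset is an element of $(\mathcal Z\cup\{\bot\})^n$, where $\bot$ marks an absent record and counts as zero in sums. Neighbors differ in one position, so $\mathrm{dist}$ is the Hamming distance. This covers addition, removal, and replacement. Learners need only be defined on $\mathcal Z^n$. For $T\subseteq[n]$, the dataset $x-T$ has $\bot$ in the positions of $T$ and agrees with $x$ elsewhere. We write $x_S=x-([n]\setminus S)$.

**Definition 6 (Differential Privacy).** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(x)\in E]\le e^\varepsilon\,\mathbb P[M(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$. Equivalently, $\int(p_x-e^\varepsilon p_{x'})_+\,d\nu\le\delta$ for all neighbors. The case $\delta=0$ is called *pure*.

**Definition 7 (Randomness Complexity [CSV25]).** An algorithm reads independent fair bits one at a time. It *uses at most $b$ random bits* if, on every input, the expected number read is at most $b$. Its computation is otherwise unrestricted.

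We need the following standard facts.

**Lemma 8.**

- ***Sampling [KY76]:*** *A distribution on a countable set with Shannon entropy $H$ can be sampled exactly with at most $H+2$ fair bits in expectation.*
- ***Short runs:*** *If some run outputs $y$ after reading at most $t$ bits, then $y$ has probability at least $2^{-t}$ on that input.*
- ***Group privacy:*** *If $M$ is $(\varepsilon,\delta)$-DP and $\mathrm{dist}(x,x')\le j$, then $\mathbb P[M(x)\in E]\le e^{\varepsilon j}\big(\mathbb P[M(x')\in E]+\delta\min\{j,1/\varepsilon\}\big)$.*
- ***Chernoff bound:*** *Let $X$ be a sum of countably many independent $[0,1]$-valued variables with $\mathbb EX\le\mu$. Then $\mathbb P[|X-\mathbb EX|>\theta\mu]\le2e^{-\theta^2\mu/3}$ for $\theta\in(0,1]$.*

## 3 The Codebook Mechanism

We draw $y_1,y_2,\ldots$ independently from $\nu$, show that the resulting codebook works for all inputs with positive probability, and then fix it. All integrals are with respect to $\nu$.

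The map $h\mapsto h^\sharp$ has two useful properties. First, for $a\ge0$,
$$h\le e^{a}h'\quad\Longrightarrow\quad h^\sharp\le e^{(1+\gamma)a}\,h'^\sharp. \tag{1}$$
Second, it is almost linear on average. The function $t\mapsto\min\{1,v/t\}^{1+\gamma}$ is nonincreasing, is at most $1$, and has integral $(1+1/\gamma)v$ over $(0,\infty)$. Therefore
$$(1+1/\gamma)v-1\le\sum_{k\ge1}\min\{1,v/k\}^{1+\gamma}\le(1+1/\gamma)v. \tag{2}$$
Since $(1+1/\gamma)K=\Lambda$ and each $y_k$ has law $\nu$, every $f:\mathcal Y\to[0,1]$ satisfies
$$\Lambda\int hf-1\le\mathbb E\sum_k h^\sharp(k)f(y_k)\le\Lambda\int hf. \tag{3}$$

The next lemma gives accuracy and low entropy for any weights that lie between two given sequences.

**Lemma 9 (Good Codebooks).** *Let $\zeta\in(0,\frac1{10}]$ and $\Lambda\ge200\zeta^{-2}\ln(N|\mathcal F|)$. Suppose $0\le g_x\le p_x\le G_x$ and $\int(G_x-g_x)\le\zeta$ for all $x$. With probability at least $\frac34$ over the codebook, the following hold for every $x$ and every sequence $w$ with $g_x^\sharp\le w\le G_x^\sharp$. Write $W=\sum_kw(k)$ and $\pi=w/W$.*

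1. *$|W/\Lambda-1|\le2\zeta$.*
2. *$\big|\sum_k\pi(k)f(y_k)-\int p_xf\big|\le5\zeta$ for all $f\in\mathcal F$.*
3. *The entropy of $\pi$ is at most $\log\Lambda+1+8/\gamma$.*

*Proof.* Fix $x$, $f\in\mathcal F$, and $h\in\{g_x,G_x\}$. Apply the Chernoff bound with $\mu=2\Lambda$ and $\theta=\zeta/4$. By (3) and $1\le\zeta\Lambda/2$,
$$\Big|\sum_kh^\sharp(k)f(y_k)-\Lambda\int hf\Big|\le\zeta\Lambda \tag{4}$$
except with probability $2e^{-\zeta^2\Lambda/24}\le2(N|\mathcal F|)^{-8}$.

Let $c=(1+\gamma/2)/(1+\gamma)$. By (2) with $\gamma/2$ in place of $\gamma$,
$$\mathbb E\sum_kG_x^\sharp(k)^c\le(1+2/\gamma)K(1+\zeta)\le2.4\Lambda.$$
The Chernoff bound with $\theta=\frac14$ then gives
$$\sum_kG_x^\sharp(k)^c\le3\Lambda \tag{5}$$
except with probability $2e^{-\Lambda/20}\le2N^{-8}$. By a union bound, all instances of (4) and (5) hold with probability at least $1-6\cdot2^{-7}>\frac34$. Assume that they do.

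By (4), the quantity $\Lambda^{-1}\sum_kw(k)f(y_k)$ lies between $\int g_xf-\zeta$ and $\int G_xf+\zeta$. It is therefore within $2\zeta$ of $\int p_xf$. Taking $f=1$ proves the first claim. Dividing by $W/\Lambda$ gives an error of at most $4\zeta/(1-2\zeta)\le5\zeta$, which proves the second.

For the third claim, Jensen's inequality gives
$$H(\pi)\le\frac{1}{1-c}\log\sum_k\pi(k)^c=\log W+\frac1{1-c}\log\frac{\sum_kw(k)^c}{W}.$$
We have $0.8\Lambda\le W\le1.2\Lambda$ and $1/(1-c)\le4/\gamma$. By (5), the last fraction is at most $4$. ∎

Privacy now reduces to comparing unnormalized weights.

**Lemma 10 (From Weights to Privacy).** *Fix a codebook satisfying the conclusions of Lemma 9, and weights with $g_x^\sharp\le w_x\le G_x^\sharp$. Suppose that all neighbors $x,x'$ satisfy*
$$\sum_k\big(w_x(k)-e^\lambda w_{x'}(k)\big)_+\le\Delta\Lambda.$$
*Then sampling $k$ in proportion to $w_x$ is both $(\lambda+5\zeta,\ \frac54\Delta)$-DP and $(2\lambda,\ \frac54(1+e^\lambda)\Delta)$-DP.*

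*Proof.* Write $W_x=\sum_kw_x(k)\ge0.8\Lambda$ and $\pi_x=w_x/W_x$. For any set $E$ of indices,
$$\pi_x(E)\le e^\lambda\frac{W_{x'}}{W_x}\pi_{x'}(E)+\frac54\Delta.$$
The first claim follows from $W_{x'}/W_x\le(1+2\zeta)/(1-2\zeta)\le e^{5\zeta}$. For the second, exchange $x$ and $x'$ in the hypothesis to get $W_{x'}/W_x\le e^\lambda+\frac54\Delta$. ∎

*Proof of Theorem 1.* Run Algorithm 1 with $g_x=G_x=p_x$ and $r=0$, so that $w_x=p_x^\sharp$. Let $\zeta=\beta/5$ and $\lambda=(1+\gamma)\varepsilon$.

If $\delta=0$, take $\Lambda=200\zeta^{-2}\ln(N|\mathcal F|)$. By (1), Lemma 10 applies with $\Delta=0$.

If $\delta>0$, take $\Lambda=200\max\{\zeta^{-2},\delta^{-1}\}\ln(N|\mathcal F|)$. Fix neighbors $x,x'$ and let $h=\min\{p_x,e^\varepsilon p_{x'}\}$, so that $\int(p_x-h)\le\delta$. By (1),
$$\big(w_x(k)-e^\lambda w_{x'}(k)\big)_+\le p_x^\sharp(k)-h^\sharp(k).$$
The terms on the right are independent and lie in $[0,1]$. By (3), their sum has mean at most $\delta\Lambda+1\le1.5\delta\Lambda$. The sum therefore exceeds $3\delta\Lambda$ with probability at most $2e^{-\delta\Lambda/2}\le2N^{-100}$. There are at most $N^2$ ordered pairs, so some codebook satisfies both the conclusions of Lemma 9 and the hypothesis of Lemma 10 with $\Delta=3\delta$.

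In both cases, Lemma 10 gives the claimed privacy and Lemma 9 gives $\beta$-simulation. The Knuth–Yao sampler uses at most $\log\Lambda+3+8/\gamma$ bits. ∎

## 4 Privacy Analysis for Small $\delta$

Approximate DP allows a different set of bad outputs for each neighbor of $x$, and these sets may together cover all of $\mathcal Y$. To work with $\Lambda\ll1/\delta$, we need a single small piece of $p_x$ whose removal protects against all nearby inputs. We first show that this property suffices, and then establish it for subsampled algorithms and for Gaussian noise.

### 4.1 Envelopes

**Definition 11 (Envelope).** An *$(\eta,r,\zeta)$-envelope* for $M$ consists of functions $0\le g_x\le p_x\le G_x$ such that $\int(G_x-g_x)\le\zeta$ for all $x$, and
$$g_u\le e^{\eta\,\mathrm{dist}(x,u)}\,G_x\qquad\text{whenever }\mathrm{dist}(x,u)\le r.$$

The trimmed mass $\zeta$ may be a constant. It affects accuracy, but the final value of $\delta$ depends only on the radius and the decay.

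**Proposition 12 (Derandomization from an Envelope).** *Suppose $M$ has an $(\eta,r,\zeta)$-envelope with $0<\zeta\le\frac1{10}$. Let $\tau>0$ satisfy $\lambda:=2\eta+\tau\le1$. Then some $(2\lambda,\,6e^{-\tau r})$-DP algorithm $5\zeta$-simulates $M$ using*
$$\log\log(N|\mathcal F|)+2\log(1/\zeta)+O(1)$$
*random bits. Each of its outputs $y$ on input $x$ has $g_u(y)>0$ for some $u$ with $\mathrm{dist}(x,u)\le r$.*

*Proof.* Run Algorithm 1 with $\gamma=1$, $\Lambda=200\zeta^{-2}\ln(N|\mathcal F|)$, and a codebook from Lemma 9. If $\mathrm{dist}(x,u)=j\le r$, then (1) gives
$$e^{-\lambda j}g_u^\sharp\le e^{-\tau j}G_x^\sharp. \tag{6}$$
Hence $g_x^\sharp\le w_x\le G_x^\sharp$, and Lemma 9 gives the accuracy and randomness bounds. The claim about outputs follows from Step 2.

Let $x'$ be a neighbor of $x$. Fix $k$, and let $u$ attain the maximum that defines $w_x(k)$. If $\mathrm{dist}(x,u)<r$, then $u$ also takes part in the maximum for $x'$, so $w_x(k)\le e^\lambda w_{x'}(k)$. Otherwise, (6) gives $w_x(k)\le e^{-\tau r}G_x^\sharp(k)$. Since $\sum_kG_x^\sharp(k)\le1.2\Lambda$, Lemma 10 applies with $\Delta=1.2e^{-\tau r}$. Finally, $\frac54(1+e)\cdot1.2<6$. ∎

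### 4.2 Subsampling

An envelope must control the deletion of any $r$ records. A union bound over the deleted sets would cost a factor of about $n^r$. After subsampling, it is enough to sum over single records.

**Proposition 13 (Subsampling Creates an Envelope).** *Let $A$ be $(1,\delta)$-DP on $(\mathcal Z\cup\{\bot\})^n$, and let $\rho\in(0,\frac12]$. Define $M(x)=A(x_S)$, where $S$ contains each position independently with probability $\rho$. Then $M$ is $(4\rho,\rho\delta)$-DP. For every integer $r\ge0$, it has a $(4\rho,\ r,\ e^{4\rho r}\rho n\delta)$-envelope.*

*Proof.* Let $a_x$ be the density of $A(x)$ with respect to $\nu$. It exists because $S=[n]$ has positive probability. Then $p_x=\mathbb E_S\,a_{x_S}$. Define the pointwise defects
$$D_{x,i}=\mathbb E_S\Big[\mathbf 1[i\in S]\,\big(a_{x_S}-e\cdot a_{x_{S\setminus\{i\}}}\big)_+\Big].$$
The privacy of $A$ gives $\int D_{x,i}\le\rho\delta$. Splitting according to whether $i\in S$, we get
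$$p_x\le(1-\rho+e\rho)\,p_{x-\{i\}}+D_{x,i}\le e^{2\rho}p_{x-\{i\}}+D_{x,i}. \tag{7}$$

Deleting the positions in $T$ has the same effect as conditioning on $S\cap T=\emptyset$. This event has probability $(1-\rho)^{|T|}\ge e^{-2\rho|T|}$. Both $p_x$ and $D_{x,i}$ are averages of nonnegative terms, so
$$p_{x-T}\le e^{2\rho|T|}p_x,\qquad D_{x-T,\,i}\le e^{2\rho|T|}D_{x,i}\quad(i\notin T). \tag{8}$$
If $x$ and $x'$ differ only at $i$, then (7) and (8) give $p_x\le e^{4\rho}p_{x'}+D_{x,i}$. This proves the privacy claim.

Now let $u$ and $x$ differ exactly on $T=\{i_1,\dots,i_j\}$, where $j\le r$. Starting from $u$, apply (7) to each of these positions in turn, and bound the defects by (8). Since $u-T=x-T$,
$$p_u\le e^{2\rho j}p_{u-T}+\sum_{l=1}^je^{4\rho(l-1)}D_{u,i_l}\le e^{4\rho j}p_x+e^{4\rho r}\sum_{i=1}^nD_{u,i}.$$
The last term does not depend on $x$, and its integral is at most $e^{4\rho r}\rho n\delta$. We may therefore take
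$$g_u=\Big(p_u-e^{4\rho r}\sum_iD_{u,i}\Big)_+,\qquad G_x=p_x.\qquad∎$$

### 4.3 Gaussian Noise

For sums, we trim the outputs whose noise is unusually correlated with some record.

**Proposition 14 (Gaussian Envelope).** *Let the records lie in the unit ball of $\mathbb R^d$, and let $M(x)=\mathcal N(s(x),\sigma^2I)$. For $\kappa>0$ and $r=\lfloor\kappa\sigma^2\rfloor$, the algorithm $M$ has a $(2\kappa,\ r,\ \frac1{25}+4ne^{-\kappa^2\sigma^2/8})$-envelope. In this envelope, $g_x(y)=0$ whenever $\|y-s(x)\|_2>5\sigma\sqrt d$.*

*Proof.* Write $\xi=y-s(x)$ and $R=\max_i|\langle\xi,x_i\rangle|/\sigma^2$. Define
$$g_x=p_x\cdot\mathbf 1\big[R\le\kappa/2,\ \|\xi\|_2\le5\sigma\sqrt d\big],\qquad G_x=p_x\cdot e^{r(R-\kappa)_+}.$$
Let $|T|=j\le r$ and $v=\sum_{i\in T}x_i$. Since $\|v\|_2^2\le j^2\le j\kappa\sigma^2$,
$$\ln\frac{p_{x-T}(y)}{p_x(y)}=-\frac{\langle\xi,v\rangle}{\sigma^2}-\frac{\|v\|_2^2}{2\sigma^2}\in\big[-jR-j\kappa/2,\ jR\big].$$
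Thus $g_x\le e^{\kappa j}p_{x-T}$ and $p_{x-T}\le e^{\kappa j}G_x$ for every $x$. If $u$ and $x$ differ exactly on $T$, then $u-T=x-T$, and so $g_u\le e^{2\kappa j}G_x$.

It remains to bound the masses. Under $M(x)$, the variable $R$ is a maximum of $2n$ centered Gaussians, each of variance at most $\sigma^{-2}$. The Gaussian tail bound and Markov's inequality for $\|\xi\|_2^2$ give
$$\int(p_x-g_x)\le2ne^{-\kappa^2\sigma^2/8}+\tfrac1{25}.$$
With $t=\kappa\sigma^2\ge r$, we also have
$$\int(G_x-p_x)\le\mathbb E\,e^{t(R-\kappa)}\le2n\,e^{t^2/(2\sigma^2)-t\kappa}=2ne^{-\kappa^2\sigma^2/2}.\qquad∎$$

### 4.4 Combining the Pieces

*Proof of Theorem 2.* Let $\rho=\varepsilon/80$ and $n=\lceil(2m+8\ln(2/\beta))/\rho\rceil$. Define an algorithm $A$ on $(\mathcal Z\cup\{\bot\})^n$ as follows. It lists the records that are present and, if there are fewer than $m$, pads the list to length $m$ with a fixed record. It then runs $L$ on $m$ entries drawn from the list in random order without replacement.

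On neighboring inputs, the two samples given to $L$ can be coupled to differ in at most one position. This is clear when the lists have equal length. When one list has an extra entry, sample from that list, and replace the extra entry, if drawn, by a uniformly random undrawn one. Hence $A$ is $(1,\delta)$-DP.

Let $M$ be the subsampled algorithm of Proposition 13. We have $|S|\ge m$ except with probability $e^{-\rho n/8}\le\beta/2$. In that case, $L$ receives $m$ independent samples from $P$. So the risk of $M$ exceeds that of $L$ by at most $\beta/2$.

It remains to $(\beta/2)$-simulate $M$ on the tests $\ell(\cdot,z)$. Here $N|\mathcal F|\le(|\mathcal Z|+1)^{n+1}$. Let $\delta_0=(\beta/(10\rho n))^2\le1/400$.

Suppose that $\delta=0$ or $\delta>\delta_0$. Apply Theorem 1 with $\gamma=1$ and accuracy $\min\{\beta,\varepsilon\}/2$. The result is $(8\rho+\varepsilon/2,\,4\rho\delta)$-DP, and hence $(\varepsilon,\delta)$-DP. Both $\log(1/\varepsilon)$ and $\log(1/(\rho\delta_0))$ are $O(\log(n/\beta))$, so the number of bits is as claimed.

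Suppose instead that $0<\delta\le\delta_0$. Let
$$r=\left\lfloor\frac{\ln(1/\delta)}{8\rho}\right\rfloor\ge\frac{\ln(1/\delta)}{16\rho}.$$
Then $e^{4\rho r}\rho n\delta\le\rho n\sqrt\delta\le\beta/10$, so $M$ has a $(4\rho,r,\beta/10)$-envelope. Apply Proposition 12 with $\tau=32\rho$. The privacy parameters are $2\lambda=80\rho=\varepsilon$ and $6e^{-\tau r}\le6\delta^2\le\delta$. The number of bits is $\log(n\log|\mathcal Z|)+2\log(1/\beta)+O(1)$. ∎

*Proof of Theorem 3.* Let $\kappa=\varepsilon/10$, and choose $\sigma$ so that $\kappa^2\sigma^2=8\ln(100n/\delta)$. Proposition 14 gives a $(2\kappa,r,\frac1{10})$-envelope with $r=\lfloor\kappa\sigma^2\rfloor$. Apply Proposition 12 with $\tau=\kappa$ and $\mathcal F=\{1\}$. Then $2\lambda=\varepsilon$ and $6e^{-\tau r}\le6e^{\kappa}(\delta/100)^8\le\delta$. The number of bits is $\log(n\log|\mathcal Z|)+O(1)$.

Every output is within $5\sigma\sqrt d$ of $s(u)$ for some $u$ with $\mathrm{dist}(x,u)\le r$. Its error is therefore at most $5\sigma\sqrt d+2r$, which is the stated bound. ∎

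## 5 Lower Bounds

All three arguments use the same observation. An algorithm that reads few bits has individually likely outputs, and privacy keeps those outputs likely on nearby inputs.

### 5.1 Point Functions

*Proof of Theorem 4.* Let $L$ be the learner, and fix any dataset $x_0$. Let $\mathcal H$ be the set of classifiers that $L(x_0)$ outputs with probability greater than $1/\log D$. Then $2^{|\mathcal H|}<D$, so there are points $u\ne v$ with $h(u)=h(v)$ for all $h\in\mathcal H$.

Let $P$ be uniform on the labeled examples $(u,1)$ and $(v,0)$. Every $h\in\mathcal H$ has error $\frac12$ on $P$. Hence, on a sample from $P$, the output lies outside $\mathcal H$ with probability at least $1-2\alpha$.

By group privacy, every $h\notin\mathcal H$ and every dataset $x$ satisfy
$$\mathbb P[L(x)=h]\le e^{\varepsilon n}\Big(\frac1{\log D}+n\delta\Big)\le\frac{2e^{\varepsilon n}}{\log D}.$$
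Any run that outputs such an $h$ therefore reads at least $\log\log D-2\varepsilon n-1$ bits. This gives the bound on average over the sample, and hence for some dataset. ∎

### 5.2 Counting Queries

*Proof of Theorem 5.* Let $b$ be the number of random bits used, and let $r=\lceil(2b+2)/\varepsilon\rceil$. Then $2b+2\le\varepsilon r\le2b+3\le d/2$.

Put $J=2^{d+1}r$, and reserve a block of $J$ positions for each of the $2^d$ possible records. This requires $2r4^d\le n$ positions. A histogram in $B=\{0,\dots,J-1\}^{\mathcal Z}$ specifies a dataset by filling a prefix of each block. The smaller box $I=\{0,\dots,J-r-1\}^{\mathcal Z}$ satisfies $|I|\ge(1-2^dr/J)|B|=|B|/2$.

On each $x\in I$, the algorithm reads at most $2b$ bits with probability greater than $\frac12$. Some such run is accurate. So there is an output $c(x)$ of probability at least $2^{-2b}$ with $\|c(x)-s(x)\|_2\le\alpha\sqrt d$. Let $A_y=\{x\in I:c(x)=y\}$. Let $A_y^+\subseteq B$ consist of the histograms obtained by adding $r$ records to a member of $A_y$.

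By assumption, $\delta/\varepsilon\le2^{-5b-6}\le e^{-\varepsilon r}2^{-2b-1}$. Group privacy then shows that $y$ has probability at least $e^{-\varepsilon r}2^{-2b-1}$ on every input in $A_y^+$. Each histogram thus lies in at most $2^{2b+1}e^{\varepsilon r}$ of these sets, and
$$\sum_y|A_y^+|\le2^{2b+1}e^{\varepsilon r}|B|\le e^{2\varepsilon r}\sum_y|A_y|. \tag{9}$$

Next we show that each $A_y$ expands. For $t\ge1$, let $E_t\subset\mathbb Z^d$ be the set of sums attained by at least $t$ members of $A_y$. Then $|A_y|=\sum_t|E_t|$. Every vector in $\{0,\dots,r\}^d$ is a sum of $r$ records, and adding a fixed multiset of records is injective. Hence
$$|A_y^+|\ge\sum_t\big|E_t+\{0,\dots,r\}^d\big|.$$

Suppose $E_t$ is nonempty, and place a unit cube around each of its points. These cubes lie in a ball of radius $(\alpha+\frac12)\sqrt d$. Comparing volumes gives $|E_t|^{1/d}\le\omega:=\sqrt{2\pi e}\,(\alpha+\frac12)$. The Brunn–Minkowski inequality, applied to the union of the cubes and to $[0,r]^d$, gives
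$$\big|E_t+\{0,\dots,r\}^d\big|\ge\big(|E_t|^{1/d}+r\big)^d\ge(1+r/\omega)^d|E_t|.$$
Combining this with (9) and $2\varepsilon r\le d$, we obtain $1+r/\omega\le e^{2\varepsilon r/d}\le1+4\varepsilon r/d$. So $\omega\ge d/(4\varepsilon)$, and the theorem follows from $4\sqrt{2\pi e}<17$. ∎

### 5.3 Computational Efficiency

Theorem 1 cannot be made efficient in general. We adapt the rerandomization task that Bun et al. [BGHILPSS23] used to separate privacy from replicability.

Let $q$ be a $k$-bit product of two distinct primes congruent to $3$ modulo $4$. A unit modulo $q$ with Jacobi symbol $1$ is either a square (*type 0*) or the negative of a square (*type 1*). The quadratic residuosity assumption says that, for random $q$, no polynomial-time algorithm distinguishes uniform elements of the two types with non-negligible advantage.

The task is as follows. The input is the public modulus $q$ and $100$ records, each a unit of Jacobi symbol $1$. If all records have the same type, the output must have that type with probability at least $0.9$.

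**Proposition 15 (No Efficient Transformation).** *This task has a $(\ln2,0)$-DP algorithm that runs in expected polynomial time. Under the quadratic residuosity assumption, it has no $(O(1),0)$-DP algorithm that runs in expected polynomial time and uses $O(\log k)$ random bits.*

*Proof.* Pick a random record, multiply it by a uniform square, and negate it with probability $0.01$. The output is uniform given its type. Each type has probability at least $0.01$, and changing one record changes this probability by at most $0.01$. This proves the first claim.

Now suppose an efficient $(\varepsilon,0)$-DP algorithm solves the task with $b=O(\log k)$ bits, where $\varepsilon=O(1)$. On every input, it reads at most $10b$ bits with probability at least $0.9$. By group privacy, the outputs of all such runs lie in one set $\mathcal H$ of size at most $U=e^{100\varepsilon}2^{10b}=\mathrm{poly}(k)$.

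Let $P_i$ be the output distribution on independent uniform records of type $i$. The squares in $\mathcal H$ have mass at least $0.8$ under $P_0$ and at most $0.1$ under $P_1$. We can sample from both distributions. With high probability, polynomially many samples estimate all their point probabilities to within $1/(100U)$. Let $E$ be the set where the estimate for $P_0$ is the larger one. Then
$$P_0(E)-P_1(E)\ge\sum_{y\in\mathcal H}\big(P_0(y)-P_1(y)\big)_+-0.02-P_1(\mathcal H^c)\ge0.58.$$
Given a challenge of unknown type $i$, multiply it by $100$ independent uniform squares and run the algorithm on the products. The output has law $P_i$, so testing membership in $E$ distinguishes the types. Truncating the running time costs an arbitrarily small constant in advantage, so the assumption is violated. ∎

## 6 Concluding Remarks

We have shown that, on finite domains, differential privacy needs only logarithmically many random bits in the length of the input. A fixed public codebook gives this bound under pure DP. Under approximate DP, trimming and smoothing the output densities makes the bound independent of $\delta$. The dependence on the domain size is optimal, and the transformation is necessarily inefficient under a standard assumption.

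We leave open (a) whether Theorem 3 can be achieved in polynomial time, which Proposition 15 does not exclude, (b) whether an $(\varepsilon,\delta)$-DP learner with very small $\varepsilon$ and $\delta$ can be derandomized as in Theorem 2 with only a constant-factor increase in its own sample size, and (c) whether $d$ counting queries require $\Omega(\log d)$ bits when $\varepsilon$ is constant and $n$ is polynomial in $d$.
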